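# Distinct Novel States via Eigenvector Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Theophilou and Şimşek showed that climbing an eigenvector of the source Laplacian leads to a state whose visitation value is at most the real part of the eigenvalue. Their method uses $Z$ eigenvectors in order to reach several novel regions, but the guarantee treats each eigenvector alone. We show that all $Z$ options can end at the same state, and we strengthen the guarantee by mixing the eigenvectors so that an option avoids ending in a prescribed set. On undirected graphs, we obtain $Z$ options with distinct endpoints, the $k$-th of which has visitation value at most the $k$-th eigenvalue. On directed graphs, this conclusion is false, and we prove its counterpart for partial sums under a nondegeneracy condition. Both constructions come with duration bounds. The undirected bound has a factor that grows only as $\log Z$, and the number of novel states reached in the directed case is optimal up to an absolute constant.

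## 1 Introduction

Spectral methods turn a few eigenvectors into temporally extended exploration policies [2, 3]. Novel Exploration via Orthogonality (NEO), due to Theophilou and Şimşek [1], adds visitation values $\zeta$ to the diagonal of the Laplacian. Its main result, Theorem 3.3 of [1], says that ascending the magnitude of an eigenvector with eigenvalue $\lambda$ leads to a state $x$ with $\zeta_x\le\Re\lambda$.

NEO uses several eigenvectors because one target is too few, and it relies on orthogonality to send different options to different places. That step has no guarantee. In Section 6, we give graphs on which any prescribed number of orthogonal eigenvectors lead from every state to a single common endpoint.

One might instead climb a linear combination of eigenvectors that vanishes at the states already found. However, such a combination satisfies no eigenvalue equation, so the argument that excludes peaks at heavily visited states no longer applies.

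We give two ways of mixing eigenvectors that do retain the guarantee. With eigenvalues ordered by real part, they produce options with **distinct** endpoints $x_1,\dots,x_Z$ such that, for every $k\le Z$,

$$
\zeta_{x_k}\le\lambda_k\quad\text{(undirected)},\qquad\qquad \sum_{i\le k}\zeta_{x_i}\le\sum_{j\le k}\Re\lambda_j\quad\text{(directed)}.
$$

The undirected result holds from arbitrary start states and concedes nothing in the thresholds of [1]. The directed result assumes distinct eigenvalues and eigenvectors that are nonzero at the start. As in NEO, each decision is local: apart from fixed coefficients, it uses only the current state's edges and the eigenvector entries at their ends. The coefficients are computed from the eigenvalues, a few scalars, and the data at the excluded states. No target is selected in advance.

## 2 Preliminaries

Let $P$ be a row-stochastic matrix on a finite state set $V$. Its *transition graph* $G$ has an edge $x\to y$ when $P_{xy}>0$. We assume that $G$ is strongly connected and, as in [1], that the agent can choose which outgoing edge to follow. Given visitation values $\zeta_x\ge0$, the *source Laplacian* is

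$$L=I+\operatorname{diag}(\zeta)-P.$$

All eigenvectors are right eigenvectors. We write $a_+=\max(a,0)$ and $\log_+a=(\log a)_+$.

We call $G$ *undirected* if $P_{xy}=W_{xy}/\sum_zW_{xz}$ for symmetric nonnegative weights $W$, with loops allowed. The stationary distribution $\pi$ then satisfies $\pi_xP_{xy}=\pi_yP_{yx}$, and $L$ is self-adjoint for $\langle u,v\rangle=\sum_x\pi_x\overline{u(x)}v(x)$. Its eigenvalues are real and at least $\min\zeta$, and we take its eigenvectors to be real.

*Greedy ascent* of a function $u$ moves to an out-neighbor with the largest value of $u$, for as long as this strictly increases $u$. In these terms, Theorem 3.3 of [1] says that greedy ascent of $|f|$ from $s$ ends where $\zeta\le\Re\lambda$, provided that $Lf=\lambda f$ and $f(s)\ne0$.

We have stated the weak inequality, which is what its proof gives, and added the condition on $f(s)$. Some such condition is necessary. On a star whose three leaves have $\zeta=0,0,2$, the difference of the indicators of the first two leaves has eigenvalue $1$, and ascent cannot leave the third leaf.

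Given a threshold $\tau$ and an *excluded set* $X\subseteq V$, the *target set* is

$$T=\{x\in V\setminus X:\ \zeta_x<\tau\}.$$

An option may pass through $X$, but it should end in $T$.

A *flow* is a function $J$ on $V\times V$ with $J(x,y)=-J(y,x)$. Its *divergence* is $\operatorname{div}J(x)=\sum_yP_{xy}J(x,y)$. On an undirected graph, $\sum_x\pi_x\operatorname{div}J(x)=0$.

## 3 Mixed Eigenvectors of the Source Laplacian

This section contains two theorems. Theorem 3.1 applies to all strongly connected graphs. It constructs a seminorm of the eigenvector entries whose positive peaks lie in $T$. Theorem 3.2 applies to undirected graphs. It constructs a flow that can exclude any $Z-1$ states.

**Theorem 3.1** (Novelty path with an excluded set). Let $f_1,\dots,f_Z$ be linearly independent eigenvectors of $L$ whose eigenvalues satisfy $\Re\lambda_j<\tau$, and write $\phi(x)=(f_1(x),\dots,f_Z(x))^\top$. Suppose that

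$$
\epsilon:=\frac1Z\Big(\sum_{j=1}^Z(\tau-\Re\lambda_j)-\sum_{x\in X}(\tau-\zeta_x)_+\Big)>0. \tag{1}
$$

Then there is a Hermitian matrix $Q\succeq0$, depending only on $\tau$, the eigenvalues, and $(\zeta_x,\phi(x))_{x\in X}$, such that $u(x)=(\phi(x)^*Q\phi(x))^{1/2}$ is not identically zero and

$$
\sum_yP_{xy}u(y)\ge(1+\epsilon)u(x)\qquad\text{for all }x\notin T. \tag{2}
$$

From any $s$ with $u(s)>0$, greedy ascent of $u$ ends in $T$. It first enters $T$ within $\log R/\log(1+\epsilon)$ steps, where $R=\max u/u(s)$.

If the eigenvalues are distinct and $f_j(s)\neq0$ for all $j$, then $u(s)>0$ and

$$
R\le\sum_{j=1}^Z\frac{\|f_j\|_\infty}{\delta_j|f_j(s)|},\qquad \delta_j=\prod_{k\ne j}\frac{|\lambda_j-\lambda_k|}{|2\tau-\lambda_j-\overline{\lambda_k}|}. \tag{3}
$$

*Proof.* Put $D=\operatorname{diag}(\lambda_1,\dots,\lambda_Z)$, $S=(\tau-\epsilon)I-D$, and $d_x=(\tau-\zeta_x)_+$. By (1), $\Re\operatorname{tr}S=\sum_{x\in X}d_x$.

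*Choice of $Q$.* We claim that some $Q\succeq0$ of trace one satisfies

$$
QS+S^*Q\succeq0,\qquad \phi(x)^*(QS+S^*Q-2d_xQ)\phi(x)\ge0\quad(x\in X). \tag{4}
$$

Suppose not. As $Q$ ranges over the positive semidefinite matrices of trace one, the left sides of (4) range over a compact convex set. This set misses the product of the positive semidefinite cone and the nonnegative orthant, which is a closed self-dual cone. Strict separation gives $Y\succeq0$ and numbers $m_x\ge0$ such that, for all these $Q$,

$$
\operatorname{tr}\big(Y(QS+S^*Q)\big)+\sum_{x\in X}m_x\,\phi(x)^*(QS+S^*Q-2d_xQ)\phi(x)<0.
$$

With $H=Y+\sum_{x\in X}m_x\phi(x)\phi(x)^*$, this says that

$$
SH+HS^*\prec2\sum_{x\in X}d_xm_x\,\phi(x)\phi(x)^*.
$$

Because the inequality is strict, we may add a small positive multiple of $I$ to $Y$ and assume $H\succ0$. Since $H\succeq m_x\phi(x)\phi(x)^*$, we have $m_x\phi(x)^*H^{-1}\phi(x)\le1$. Multiplying by $H^{-1}$ and taking traces gives $2\Re\operatorname{tr}S<2\sum_{x\in X}d_x$, a contradiction. This proves the claim. The vectors $\phi(x)$ span $\mathbb C^Z$ and $Q\ne0$, so $u\not\equiv0$.

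*Ascent.* The eigenvalue equations read

$$
\sum_yP_{xy}\phi(y)=(1+\epsilon+\zeta_x-\tau)\phi(x)+S\phi(x).
$$

Let $x\notin T$. Then $\Re\,\phi(x)^*QS\phi(x)\ge d_xu(x)^2$. For $x\in X$, this is the second condition in (4). For $x\notin X$, we have $d_x=0$ and it follows from the first. By the Cauchy–Schwarz inequality,

$$
u(x)\sum_yP_{xy}u(y)\ \ge\ \Re\sum_yP_{xy}\phi(x)^*Q\phi(y)\ \ge\ (1+\epsilon)u(x)^2.
$$

This proves (2), which is trivial when $u(x)=0$. Along an ascent from $s$, the function $u$ stays positive, so each state outside $T$ has an out-neighbor at which $u$ is larger by a factor of at least $1+\epsilon$. The claims about the endpoint and the number of steps follow.

*The bound on $R$.* Write $\|v\|_Q=(v^*Qv)^{1/2}$ and $A=\tau I-D=S+\epsilon I$. For $\Re a>0$, condition (4) gives

$$
\|(A+\bar a)v\|_Q^2-\|(A-a)v\|_Q^2=4\,\Re a\;\Re(v^*QAv)\ge0.
$$

Thus $(A-a)(A+\bar a)^{-1}$ does not increase $\|\cdot\|_Q$. Take the product of these matrices over $a=\tau-\lambda_k$, $k\ne j$. The product is diagonal, and its only nonzero entry is the $j$-th, which has modulus $\delta_j$. Applying it to $\phi(s)$ gives

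$$\delta_j|f_j(s)|\sqrt{Q_{jj}}\le u(s).$$

Some $Q_{jj}$ is positive, so $u(s)>0$. The triangle inequality $u(y)\le\sum_j\sqrt{Q_{jj}}\,|f_j(y)|$ now gives (3). $\square$

**Remark 3.1.** For $Z=1$ and $X=\emptyset$, we have $u=|f_1|$, and letting $\tau$ decrease to $\Re\lambda_1$ recovers Theorem 3.3 of [1]. In general, (4) is a semidefinite program whose size does not depend on $|V|$.

In (1), an eigenvalue close to $\tau$ pays for only a small part of an excluded state. On undirected graphs, each additional eigenvalue below $\tau$ pays for a whole state. To show this, we use the following interpolation lemma, proved in Appendix A.

**Lemma 3.1** (Positive interpolation). Let $\alpha<\beta$ and $0<\kappa\le1$. Let $\lambda_1,\dots,\lambda_Z\in(\alpha,\beta)$ be at distance at least $\kappa(\beta-\alpha)/2$ from both endpoints. There is a finite positive measure $\nu$, compactly supported in $\{\Im z>0\}$, such that

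$$
\int\frac{(\beta-\lambda_j)(\lambda_j-\alpha)}{|\lambda_j-z|^2}\,d\nu(z)=1\qquad(j=1,\dots,Z),
$$

and $|z-\alpha|\le4000\,\kappa^{-1}\log(8Z)\,\Im z$ on its support.

**Theorem 3.2** (Novelty flow on undirected graphs). Let $G$ be undirected. Let $f_1,\dots,f_Z$ be eigenvectors with eigenvalues at most $\tau-\gamma$, where $\gamma>0$. Let $g=\sum_ja_jf_j$ be a real combination that vanishes on $X$ and has $\langle g,g\rangle=1$. Put

$$
\Lambda=\tau-\min\zeta,\qquad M=8000\,\frac{\Lambda+\sqrt\Lambda}{\gamma}\,\log(8Z),
$$

and define the *local amplitude*

$$
p(x)=\frac\gamma2g(x)^2+\frac12\sum_yP_{xy}(g(y)-g(x))^2.
$$

There is a real matrix $C$, depending only on $\tau,\gamma,\Lambda$ and the eigenvalues, such that the flow

$$
J(x,y)=\frac12\sum_{j,k}C_{jk}\,a_ja_k\,\big(f_j(x)+f_j(y)\big)\big(f_k(y)-f_k(x)\big) \tag{5}
$$

satisfies, at every $x\notin T$,

$$
\operatorname{div}J(x)\ \ge\ \max\Big\{p(x),\ \frac1M\sum_yP_{xy}|J(x,y)|\Big\}. \tag{6}
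$$

Define the *flow option* as follows. It stops at the first state where (6) fails. Otherwise it moves from $x$ to $y$ with probability proportional to $P_{xy}J(x,y)_+$, or with probability $P_{xy}$ if all these weights vanish.

From every start state, this option stops almost surely at a state of $T$. Its duration $t_*$ satisfies

$$
\sum_s\pi_s\,p(s)\,\Pr\nolimits_s(t_*>t)\le M\Lambda\,e^{-2t/M}\qquad(t=0,1,2,\dots). \tag{7}
$$

In particular, unless $g$ vanishes at $s$ and at all its neighbors,

$$
\mathbb E_s\,t_*\le2+\frac M2\Big(1+\log_+\frac{M\Lambda}{\pi_s\,p(s)}\Big). \tag{8}
$$

*Proof.* For $v:V\to\mathbb C$ and $b\in\mathbb R$, define a complex flow and a local energy by

$$
K_v(x,y)=\tfrac12\,\overline{(v(x)+v(y))}\,(v(y)-v(x)),
$$

$$
E_b(v)(x)=\tfrac12\sum_yP_{xy}|v(y)-v(x)|^2+(\zeta_x-b)|v(x)|^2.
$$

We can write $K_v(x,y)=\frac12|v(y)-v(x)|^2+\overline{v(x)}(v(y)-v(x))$. Summing against $P_{xy}$ gives the pointwise identity

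$$
\operatorname{div}K_v=E_b(v)-\bar v\,(L-b)v. \tag{9}
$$

The same expression and the inequality of arithmetic and geometric means give, for every $r>0$,

$$
|K_v(x,y)|\le\Big(1+\frac1{\sqrt{2r}}\Big)\Big(\tfrac12|v(y)-v(x)|^2+r|v(x)|^2\Big). \tag{10}
$$

*Construction.* Put $\beta=\tau-\gamma/2$, $\alpha=\min\zeta-\Lambda$, and $q=(\beta-L)g$. By (9),

$$\operatorname{div}K_g=E_\beta(g)+gq.$$

The term $gq$ has no definite sign, and we will cancel it exactly.

The eigenvalues lie in $[\min\zeta,\tau-\gamma]$, so $\gamma\le\Lambda$. They are at distance at least $\gamma/2$ from $\alpha$ and $\beta$, and $\beta-\alpha\le2\Lambda$. Let $\nu$ be given by Lemma 3.1 with $\kappa=\gamma/(2\Lambda)$. For $z$ in its support, define

$$
v_z=(L-z)^{-1}q=\sum_ja_j\frac{\beta-\lambda_j}{\lambda_j-z}f_j,\qquad c_z=\frac{i\,\overline{(z-\alpha)}}{\Im z}.
$$

Then $\Re c_z=1$, the number $c_z(z-\alpha)$ is purely imaginary, and $|c_z|\le8000(\Lambda/\gamma)\log(8Z)$. Set

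$$
J=K_g+\int\Re(c_zK_{v_z})\,d\nu(z).
$$

This has the form (5), with

$$
C_{jk}=1+(\beta-\lambda_j)(\beta-\lambda_k)\int\Re\frac{c_z}{(\lambda_j-\bar z)(\lambda_k-z)}\,d\nu(z).
$$

*Divergence.* Since $(L-\alpha)v_z=q+(z-\alpha)v_z$ and $q$ is real, (9) gives

$$
\operatorname{div}\Re(c_zK_{v_z})=E_\alpha(v_z)-q\,\Re(c_z\overline{v_z}).
$$

Moreover,

$$
\Re(c_z\overline{v_z})=\frac{\Im\big((z-\alpha)v_z\big)}{\Im z}=\sum_ja_j\frac{(\beta-\lambda_j)(\lambda_j-\alpha)}{|\lambda_j-z|^2}f_j.
$$

By Lemma 3.1, the last expression integrates to $g$. Therefore

$$
\operatorname{div}J=E_\beta(g)+\int E_\alpha(v_z)\,d\nu(z). \tag{11}
$$

At every state, $\zeta_x-\alpha\ge\Lambda$, so the integral is nonnegative. In particular,

$$
\operatorname{div}J(x)\ge-\Lambda g(x)^2\qquad\text{for all }x\in V. \tag{12}
$$

Now let $x\notin T$. Either $g(x)=0$ or $\zeta_x-\beta\ge\gamma/2$. In both cases $E_\beta(g)(x)\ge p(x)$, and so $\operatorname{div}J(x)\ge p(x)$. Apply (10) to $g$ with $r=\gamma/2$ and to $v_z$ with $r=\Lambda$. This gives

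$$
\sum_yP_{xy}|J(x,y)|\le(1+\gamma^{-1/2})E_\beta(g)(x)+(1+\Lambda^{-1/2})\int|c_z|\,E_\alpha(v_z)(x)\,d\nu(z).
$$

Both $1+\gamma^{-1/2}$ and $(1+\Lambda^{-1/2})|c_z|$ are at most $M$. By (11), the right side is at most $M\operatorname{div}J(x)$, which proves (6).

*Duration.* Let $U\supseteq V\setminus T$ be the set where (6) holds, and define

$$
\operatorname{out}(x)=\sum_y\pi_xP_{xy}J(x,y)_+,\qquad \operatorname{in}(x)=\sum_y\pi_yP_{yx}J(y,x)_+.
$$

By reversibility and antisymmetry, their difference is $\pi_x\operatorname{div}J(x)$ and their sum is $\pi_x\sum_yP_{xy}|J(x,y)|$. For $x\in U$, (6) therefore gives

$$
\operatorname{in}(x)\le\frac{M-1}{M+1}\operatorname{out}(x)\le e^{-2/M}\operatorname{out}(x),\qquad \pi_xp(x)\le\operatorname{out}(x)\le M\pi_x\operatorname{div}J(x). \tag{13}
$$

Let $U_+=\{x\in U:\operatorname{out}(x)>0\}$. A step from $U_+$ arrives at a state with positive inflow. By (13), that state lies in $U_+$ or outside $U$. Let $\widetilde P$ be the transition matrix of the option restricted to $U_+$. For $y\in U_+$,

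$$
\sum_{x\in U_+}\operatorname{out}(x)\widetilde P_{xy}\le\operatorname{in}(y)\le e^{-2/M}\operatorname{out}(y).
$$

Iterating and summing over $y$ yields

$$
\sum_{s\in U_+}\operatorname{out}(s)\Pr\nolimits_s(t_*>t)\le e^{-2t/M}\sum_{x\in U_+}\operatorname{out}(x). \tag{14}
$$

The total divergence is zero, so (12) and (13) give

$$
\sum_{x\in U_+}\operatorname{out}(x)\le M\sum_{x\in U}\pi_x\operatorname{div}J(x)=-M\sum_{x\notin U}\pi_x\operatorname{div}J(x)\le M\Lambda.
$$

Outside $U$ we have $t_*=0$, and on $U\setminus U_+$ we have $p=0$. Thus (7) follows from (13) and (14).

By (14), the option stops almost surely from $U_+$. The set $U\setminus U_+$ is a proper subset of $V$, because $g$ vanishes on it. There the option follows the irreducible chain $P$, so it leaves this set almost surely. Hence the option stops almost surely from every state, and it stops in $V\setminus U\subseteq T$.

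For (8), let $t_0=\lceil\frac M2\log_+(M\Lambda/(\pi_sp(s)))\rceil$. Summing the tail bound from (7) gives $\mathbb E_st_*\le t_0+(1-e^{-2/M})^{-1}\le t_0+1+M/2$. $\square$

**Remark 3.2.** If the $f_j$ are independent and $|X|<Z$, a suitable $g$ always exists. No separation between the eigenvalues is required.

For $Z=1$, we can take $J(x,y)=K_g(x,y)=\frac12(g(y)^2-g(x)^2)$, whose divergence is $E_{\lambda_1}(g)$. The proof then works with $M=1+(2\gamma)^{-1/2}$. From any $s$ with $g(s)\ne0$, each step strictly increases $|g|$, as in [1]. For small $\gamma$, the factor multiplying the logarithm in (8) is of order $\gamma^{-1/2}$, compared with $\gamma^{-1}$ in the bound for greedy ascent.

## 4 Options with Distinct Endpoints

Algorithm 1 applies the two theorems repeatedly, adding each endpoint to the excluded set. The graph and visitation values stay fixed during the batch, so the eigenvectors are computed once.

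---

**Algorithm 1** Options with distinct endpoints

1. **Input:** $Z$ independent eigenvectors of $L$, ordered so that $\Re\lambda_1\le\dots\le\Re\lambda_Z$.
2. Set $X=\emptyset$.
3. **For** $k=1,\dots,Z$:
   - **If** $G$ is undirected:
     - Choose a unit $g\in\operatorname{span}(f_1,\dots,f_k)$ that vanishes on $X$.
     - Choose $\tau>\lambda_k$ with no visitation value in $(\lambda_k,\tau)$.
     - Run the flow option of Theorem 3.2 with $\gamma=\tau-\lambda_k$.
   - **Else:**
     - Let $b_k(t)=\sum_{j\le Z}(t-\Re\lambda_j)_+-\sum_{x\in X}(t-\zeta_x)_+$ and $\tau_k=\inf\{t:b_k(t)>0\}$.
     - Choose $\tau>\tau_k$ with $b_k(\tau)>0$ and no visitation value in $(\tau_k,\tau)$.
     - Run the greedy ascent of Theorem 3.1, using the eigenvectors with $\Re\lambda_j<\tau$.
   - Call the endpoint $x_k$ and add it to $X$.

---

**Corollary 4.1** (Distinct novel endpoints).

(a) Let $G$ be undirected. From arbitrary start states, Algorithm 1 almost surely returns distinct states with $\zeta_{x_k}\le\lambda_k$ for every $k\le Z$.

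(b) Let $G$ be directed. Suppose that $\lambda_1,\dots,\lambda_Z$ are distinct and that each option starts at a state where $f_1,\dots,f_Z$ are all nonzero. Then Algorithm 1 returns distinct states with $\sum_{i\le k}\zeta_{x_i}\le\sum_{j\le k}\Re\lambda_j$ for every $k\le Z$.

*Proof.* (a) The vector $g$ exists because it is subject to $k-1$ linear conditions in a space of dimension $k$. Theorem 3.2 gives $x_k\notin X$ and $\zeta_{x_k}<\tau$. The choice of $\tau$ then gives $\zeta_{x_k}\le\lambda_k$.

(b) The function $b_k$ is continuous, is nonpositive for $t\le\Re\lambda_1$, and tends to infinity because $|X|<Z$. So $\tau_k$ is finite, $b_k(\tau_k)=0$, and a suitable $\tau$ exists. The inequality $b_k(\tau)>0$ is condition (1) for the selected eigenvectors. Theorem 3.1 gives $x_k\notin X$ and $\zeta_{x_k}\le\tau_k$.

Since $b_{k+1}\le b_k$, the sequence $\tau_k$ is nondecreasing. Hence $\zeta_{x_i}\le\tau_k$ for all $i\le k$, and

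$$
\sum_{j\le k}(\tau_k-\Re\lambda_j)\le\sum_{j\le Z}(\tau_k-\Re\lambda_j)_+=\sum_{i<k}(\tau_k-\zeta_{x_i})\le\sum_{i\le k}(\tau_k-\zeta_{x_i}).
$$

Cancelling $k\tau_k$ completes the proof. $\square$

A larger threshold trades novelty for a better duration bound. On an undirected graph with $\lambda_Z>\min\zeta$, one may take $\gamma=\lambda_Z-\min\zeta$ and $\tau=\lambda_Z+\gamma$ throughout. The endpoints are still distinct, they have $\zeta<\tau$, and $M=O\big((1+\gamma^{-1/2})\log(2Z)\big)$.

## 5 Related Work

The source Laplacian and its novelty path theorem are due to Theophilou and Şimşek [1]. The closest quantitative result is Steinerberger's Agmon estimate on graphs [4], extended by Huang [5]. Its proof follows greedy ascent of one eigenvector and multiplies the gains along the path, and the case $Z=1$, $X=\emptyset$ of Theorem 3.1 is that argument. Filoche, Mayboroda, and Tao [6] and Keller and Pogorzelski [7] prove integrated decay estimates, and the square-root scale of Remark 3.2 already appears in [6]. These works do not construct policies with distinct endpoints.

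Local navigation toward one given goal is studied in [8, 9]. Yancey and Yancey [10] show that the spectral paths of [8] can be arbitrarily longer than shortest paths. Our duration bounds are stated in terms of amplitude at the start and make no claim about that ratio. Several eigenvectors have also been combined to form option rewards [11] and to obtain disjointly supported test functions [12].

The mere existence of states satisfying the inequalities of Corollary 4.1 follows from the classical inequalities of Weyl and Ky Fan [13]. Our contribution is a local rule that reaches them. Condition (1) and the partial sums in Corollary 4.1 have analogues in networked control, where channel capacity is compared with a sum of unstable eigenvalues [14]. Random paths that follow a flow [15] and interpolation by Blaschke products [16] are standard tools, and the imaginary part of $K_v$ is the usual discrete probability current.

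## 6 Evaluation on Extremal Domains

We evaluate the guarantees analytically. The thresholds in Corollary 4.1 cannot be lowered by any fixed amount. Indeed, replace an undirected $P$ by $(1-\eta)I+\eta P$. As $\eta\to0$, the $k$-th smallest eigenvalue tends to the $k$-th smallest visitation value. The following three families address the other aspects of the results.

**Proposition 6.1** (Orthogonality does not separate endpoints). For every $Z$ and $\mu\in(0,1)$, there is an undirected graph with $\max\zeta=\mu$ whose $Z$ smallest eigenvalues are simple and below $\mu$, and on which greedy ascent of every $|f_j|$, $j\le Z$, ends at one common state from every start.

*Proof.* Choose a prime $2m+1$ with $m\ge Z$ and $1-\cos(2\pi Z/(2m+1))<\mu$. Take the path $0,1,\dots,m$ with unit weights and a unit loop at $m$, together with one extra state $\star$. Add weight $\eta^2$ between $0$ and every other state. Set $\zeta_0=0$, $\zeta_\star=\mu$, and $\zeta_x=\eta$ elsewhere.

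As $\eta\to0$, $L$ tends to a block triangular matrix. Its eigenvalues are $1+\mu$ and $1-\cos\theta_l$, where $\theta_l=2\pi l/(2m+1)$ and $0\le l\le m$. The smallest $Z$ are simple and below $\mu$. Their eigenvectors equal $\cos(\theta_lx)$ on the path and $1/(\mu+\cos\theta_l)\in(0,1)$ at $\star$.

For $1\le l<Z$, primality implies that the magnitude has its unique maximum at $0$. By continuity of simple eigenpairs, this persists for small $\eta$. For the first eigenvector, the constant test function gives

$$\lambda_1\le\eta(1-\pi_0)+O(\eta^2)<\eta,$$

since $\pi_0\to1/(2m+1)$. By Remark 3.1, $|f_1|$ also has its unique maximum at $0$. Every other state is adjacent to $0$, so all these ascents end there. $\square$

On the same graph and with the same eigenvectors, Algorithm 1 reaches $Z$ different states with $\zeta<\mu$.

**Proposition 6.2** (Directed graphs can have few novel states). For every integer $r\ge1$ and every $0<\theta\le1/(2e)$, there is a strongly connected graph with the following properties. Exactly $r$ states have $\zeta=0$, all other states have a common value $\mu>0$, and at least $r/(2\pi e\theta)$ distinct eigenvalues have real part below $(1-\theta)\mu$.

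*Proof.* Take a directed cycle with $r$ states of value $0$, each followed by $m$ states of value $\mu=1/(\theta m)<1$. A state of value $0$ advances with probability $\mu$ and otherwise stays in place. Every other state advances with probability one.

Write $\lambda=\mu(1-w)$. The eigenvalue equation multiplies $f$ by $w$ after a state of value $0$, and by $1+\mu w$ after any other state. So $\lambda$ is an eigenvalue exactly when $(w(1+\mu w)^m)^r=1$. As $m\to\infty$, the left side converges locally uniformly to $(we^{w/\theta})^r$.

Consider the arc $w=a+i\sqrt{e^{-2a/\theta}-a^2}$, with $a$ decreasing from the solution of $a=e^{-a/\theta}$ to $\theta$. On this arc, $|we^{w/\theta}|=1$. With $b=1/(e\theta)\ge2$, the phase $\arg w+\Im w/\theta$ runs continuously from $0$ to

$$\arccos(1/b)+\sqrt{b^2-1}\ \ge\ \pi/3+b-1\ >\ b.$$

The phase therefore takes each value $2\pi k/r\in[0,b]$ at a point with $\Re w>\theta$. This gives at least $rb/(2\pi)$ distinct roots of the limiting equation. By Hurwitz's theorem, they persist for large $m$. $\square$

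Thus part (a) of Corollary 4.1 fails on directed graphs, where arbitrarily many eigenvalues below $\mu$ can coexist with one novel state.

The example also shows that Theorem 3.1 gives the right count. Suppose $\zeta$ takes the values $0$ and $\mu$, and $Z$ distinct eigenvalues have real part at most $(1-\theta)\mu$. With $\tau=\mu$, condition (1) holds whenever $|X|<\theta Z$, so the theorem yields at least $\theta Z$ distinct novel endpoints. The graphs above contain at most $2\pi e\,\theta Z<18\,\theta Z$ novel states.

**Proposition 6.3** (The square-root rate is optimal). For every $\mu\in(0,1]$, there are instances of Theorem 3.2 with $Z=1$ and $\mu/2\le\gamma\le\Lambda=\mu$, and start states $s$ with $\ell=\log(M\Lambda/(\pi_sp(s)))$ arbitrarily large, from which every policy needs at least $\ell/(3\sqrt\gamma)$ steps to reach $T$.

*Proof.* Take the path $0,\dots,m$ with unit weights and a loop of weight $2/\mu-1$ at $0$. Set $\zeta_0=0$ and $\zeta_x=\mu$ elsewhere. Let $\tau=\mu$, $X=\emptyset$, and $s=m$, so that $T=\{0\}$ is at distance $m$ from $s$.

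The indicator of $0$, used as a test function, gives $\lambda_1\le\mu/2$. Put $\gamma=\mu-\lambda_1$. The positive unit eigenvector $g$ is proportional to $\cosh(\xi(m-x))$, where $\cosh\xi=1+\gamma$ and hence $\xi\le\sqrt{2\gamma}$. Its maximum is at least $1$, so $g(m)\ge e^{-\xi m}$.

For fixed $\mu$, we have $\pi_m=\Theta(1/m)$. Also $p(m)=\frac12(\gamma+\gamma^2)g(m)^2$, and $g(m)\le1$ because it is the minimum of $g$. Therefore $\ell\to\infty$ as $m\to\infty$, and

$$\ell\le2\sqrt{2\gamma}\,m+O(\log m)\le3\sqrt\gamma\,m$$

for large $m$. $\square$

In this regime, the bound (8) is $O(\ell\log(2Z)/\sqrt\gamma)$. Its dependence on $\ell$ and $\gamma$ is therefore optimal.

## 7 Conclusion and Future Work

We extended the novelty path theorem from one eigenvector and one endpoint to $Z$ eigenvectors and $Z$ distinct endpoints. On undirected graphs, every endpoint keeps its individual eigenvalue threshold. On directed graphs, the thresholds hold for partial sums, and individual thresholds are impossible.

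We do not know whether the factor $\log Z$ is necessary, or whether the dependence on $\Lambda/\gamma$ can be improved when that ratio is large. The duration bounds weaken when the eigenvectors are small near the start. The constants have not been optimized, and we have not tested the options in learning experiments. The analysis also assumes exact eigenvectors and control over the next edge. Learned eigenvectors and stochastic actions remain to be treated.

## References

[1] A. Theophilou and Ö. Şimşek. Novel exploration via orthogonality. *Advances in Neural Information Processing Systems*, 2025.

[2] M. C. Machado, M. G. Bellemare, and M. Bowling. A Laplacian framework for option discovery in reinforcement learning. *International Conference on Machine Learning*, 2017.

[3] Y. Jinnai, J. W. Park, D. Abel, and G. Konidaris. Discovering options for exploration by minimizing cover time. *International Conference on Machine Learning*, 2019.

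[4] S. Steinerberger. An Agmon estimate for Schrödinger operators on graphs. arXiv:2206.09521, 2022.

[5] Y. C. Huang. A two-point generalisation of the Agmon estimate for Schrödinger operators on connected graphs. arXiv:2405.07118, 2024.

[6] M. Filoche, S. Mayboroda, and T. Tao. The effective potential of an M-matrix. *Journal of Mathematical Physics*, 62:041902, 2021.

[7] M. Keller and F. Pogorzelski. Agmon estimates for Schrödinger operators on graphs. arXiv:2104.04737, 2021.

[8] S. Steinerberger. A spectral approach to the shortest path problem. *Linear Algebra and its Applications*, 620:182–200, 2021.

[9] D. Kong, G. Sun, S. Cheng, S. Xie, B. Pang, J. Xie, T. Geng, C. Ding, and Y. N. Wu. Learning to plan from random exploration. arXiv:2609.38383, 2026.

[10] K. B. Yancey and M. Yancey. Remarks on the spectral approach to finding short paths. arXiv:2011.08998, 2020.

[11] M. C. Machado, A. Barreto, D. Precup, and M. Bowling. Temporal abstraction in reinforcement learning with the successor representation. *Journal of Machine Learning Research*, 24(80):1–69, 2023.

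[12] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. arXiv:1111.1055, 2011.

[13] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[14] W. Chen, S. Wang, and L. Qiu. When MIMO control meets MIMO communication: A majorization condition for networked stabilizability. arXiv:1408.3500, 2014.

[15] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[16] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

## Appendix

### A. Proof of Lemma 3.1

The statement is invariant under increasing affine changes of variable, so we take $\alpha=-1$ and $\beta=1$. Write $\lambda_j=\tan(\theta_j/2)$ with $|\theta_j|<\pi/2$. Then

$$
\cos\theta_j=\frac{1-\lambda_j^2}{1+\lambda_j^2}\ge1-|\lambda_j|\ge\kappa.
$$

The proof has three steps. We construct a positive analytic function that equals $1/\cos\theta$ at each $\theta_j$. We show that it is the Poisson integral of a positive density. We then transfer this density to the upper half-plane.

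**An analytic interpolant.** Put $\sigma=\kappa/\log(8Z)<1/2$ and $y_j=\exp(\cos\theta_j/\sigma)\ge8Z$. Define

$$
B(y)=\prod_{j=1}^Z\frac{y_j-y}{y_j+y},\qquad h(t)=\frac1t\left(1-\frac{2B(e^t)}{(1+e^t)B(1)}\right).
$$

We have $|B(y)|\le1$ for $\Re y\ge0$, and $B(1)\ge1-\sum_j2/(y_j+1)\ge3/4$. The singularity of $h$ at $0$ is removable, so $h$ is holomorphic for $|\Im t|<\pi$.

On the strip $|\Im t|\le\pi/2$, we have $\Re e^t\ge0$ and hence $|t\,h(t)|\le1+8/3\le4$. The maximum principle gives $|h|\le4$ on the unit disc. Therefore

$$
|h(t)|\le\frac8{1+|t|}\qquad(|\Im t|\le\pi/2). \tag{15}
$$

On $[0,8]$, the function $B$ is nonnegative and decreasing. Comparing $B(e^t)$ with $B(1)$ gives $h(t)\ge\tanh(t/2)/t$ for real $t\le\log8$. For $t>\log8$, we have $t\,h(t)\ge1-\frac29\cdot\frac43>\frac12$. Since $\tanh a\ge a/(1+a)$ for $a\ge0$, it follows that

$$
h(t)\ge\frac1{4(1+|t|)}\qquad(t\in\mathbb R). \tag{16}
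$$

Now set

$$
F(\theta)=\frac1\sigma\,h\Big(\frac{\cos\theta}\sigma\Big),\qquad \omega(\theta)=\frac1{\sigma+|\cos\theta|}.
$$

Because $B(y_j)=0$, we have $F(\theta_j)=1/\cos\theta_j$. For real $\theta$ and $|t|\le\sigma$,

$$|\Im\cos(\theta+it)|\le\sinh\sigma<\pi\sigma/2,\qquad|\cos(\theta+it)|\ge|\cos\theta|.$$

So $F$ is periodic and holomorphic near this closed strip, and (15) and (16) give

$$
|F(\theta+it)|\le8\omega(\theta),\qquad F(\theta)\ge\omega(\theta)/4. \tag{17}
$$

**A positive density.** Let $\eta=\sigma/500$. The Fourier coefficients $\hat F_k$ of $F$ are $O(e^{-\sigma|k|})$, so

$$
w(\theta)=\sum_{k\in\mathbb Z}e^{\eta|k|}\hat F_ke^{ik\theta}
$$

is a continuous real function. We claim that $w>0$.

Let $\Psi(\theta)=\int_0^\eta\Re F(\theta+it)\,dt$. The Fourier coefficients of $\Re F(\cdot+i\eta)$ are $\cosh(\eta k)\hat F_k$. For $k\neq0$, those of $\Psi$ are $\sinh(\eta k)\hat F_k/k$. Using $e^{\eta|k|}=\cosh(\eta k)+\sinh(\eta|k|)$ and $\int_0^\infty(2-2\cos kr)r^{-2}dr=\pi|k|$, we obtain

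$$
w(\theta)=\Re F(\theta+i\eta)+\frac1\pi\int_0^\infty\frac{2\Psi(\theta)-\Psi(\theta+r)-\Psi(\theta-r)}{r^2}\,dr. \tag{18}
$$

The exponential decay of the coefficients justifies exchanging the sum and the integral.

The function $1/\omega$ is 1-Lipschitz and at least $\sigma$. Hence $\omega(\theta')\le2\omega(\theta)$ whenever $|\theta'-\theta|\le1/(2\omega(\theta))$, and in particular whenever $|\theta'-\theta|\le\sigma/2$. By (17), Cauchy's estimates on discs of radius $\sigma/2$ give, for $|t|\le\sigma/2$,

$$
|F'(\theta+it)|\le32\,\omega(\theta)/\sigma,\qquad|F''(\theta+it)|\le128\,\omega(\theta)/\sigma^2.
$$

Consequently, $|\Psi|\le8\eta\omega$ and $|\Psi''|\le128\eta\omega/\sigma^2$.

Fix $\theta$ and put $\Delta=\eta\,\omega(\theta)/\sigma$. The first term of (18) differs from $F(\theta)$ by at most $32\Delta$. We bound the integral in three parts.

- The range $r\le\sigma/2$ contributes at most $128\Delta$, by the bound on $\Psi''$.
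- On $r>\sigma/2$, the term $2\Psi(\theta)$ contributes at most $32\Delta$.
- On $r>\sigma/2$, the terms $\Psi(\theta\pm r)$ contribute at most $96\Delta$ together. To see this, split at $r=1/(2\omega(\theta))$ and use $\omega\le1/\sigma$ beyond that point:

$$
\int_{\sigma/2}^\infty\frac{\omega(\theta\pm r)}{r^2}\,dr\le2\omega(\theta)\cdot\frac2\sigma+\frac1\sigma\cdot2\omega(\theta)=\frac{6\,\omega(\theta)}\sigma.
$$

Altogether,

$$|w(\theta)-F(\theta)|\le(32+256/\pi)\Delta<\tfrac{114}{500}\,\omega(\theta)<\omega(\theta)/4.$$

By (17), $w>0$.

**Transfer to the half-plane.** Put $\rho=e^{-\eta}$. The Poisson kernel of radius $\rho$ multiplies the $k$-th Fourier coefficient by $\rho^{|k|}$, so

$$
F(\theta)=\frac1{2\pi}\int_0^{2\pi}\frac{1-\rho^2}{|e^{i\theta}-\rho e^{i\vartheta}|^2}\,w(\vartheta)\,d\vartheta. \tag{19}
$$

Define $z=z(\vartheta)$ by $(1+iz)/(1-iz)=\rho e^{i\vartheta}$. These points form a circle in the open upper half-plane. For $\lambda=\tan(\theta/2)$, direct calculation gives

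$$
1-\rho^2=\frac{4\,\Im z}{|1-iz|^2},\qquad\frac{1-\rho^2}{|e^{i\theta}-\rho e^{i\vartheta}|^2}=\frac{(1+\lambda^2)\,\Im z}{|\lambda-z|^2}.
$$

Let $\nu$ be the image of the positive measure $\frac1{2\pi}w(\vartheta)\,\Im z(\vartheta)\,d\vartheta$ under $\vartheta\mapsto z(\vartheta)$. Evaluating (19) at $\theta_j$ yields

$$
\int\frac{d\nu(z)}{|\lambda_j-z|^2}=\frac{1}{(1+\lambda_j^2)\cos\theta_j}=\frac1{1-\lambda_j^2},
$$

which is the required identity.

Finally, $|1-iz|\ge\max(1,|z|)$ in the upper half-plane, so $|z+1|\le2|1-iz|^2$. On the support of $\nu$, therefore,

$$
\frac{|z+1|}{\Im z}\le\frac8{1-e^{-2\eta}}\le\frac8\eta=\frac{4000\log(8Z)}\kappa.\qquad\square
$$
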